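\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pub}{\mathrm{Pub}}
\newcommand{\Rev}{\mathrm{Rev}}

\begin{document}
\title{Lower Bounds for an Uninformed Mediator with Public Communication and Two-Sided Interdependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who knows the quality $q$ of an item and a buyer with an independent type $t$ trade through an uninformed mediator. Fan and Shen showed that a threshold mechanism maximizes the mediator's revenue when the buyer's valuation is linear in $t$ and the seller's reserve is $kq$. Their mediator has a private channel to each player, but two public messages already approach the same revenue.

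We show that these conclusions fail completely once the reserve rises with the buyer's type. Take any independent priors with continuous positive densities on compact intervals, and any reserve $kq+\beta(t)$ with $k>0$ and $\beta$ non-decreasing and not almost surely constant. Then there is a linear buyer valuation for which a mediator with private channels earns positive revenue, while no threshold mechanism does, and neither does any finite protocol in which the players speak publicly one at a time. The proof rests on an inequality that holds for all such protocols, whatever their length. We also construct, for every $n\ge1$, a market in which $n$ public turns earn nothing and $n+1$ turns earn almost the whole private optimum.
\end{abstract}

\section{Introduction}
Consider the sale of a house. The owner knows its condition, which matters to the buyer. The buyer may know something about demand in the neighborhood, which matters to the owner, since it determines what the house is worth if she keeps it. A broker knows neither. The broker can nevertheless offer two services. One is commitment: the broker fixes the rules, sets both prices and can block a deal. The other is secrecy: each side can tell the broker something that the other side does not hear. How much of the broker's revenue is due to secrecy?

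Fan and Shen~\cite{FS} formulate the revenue problem of such a mediator. They allow arbitrary multi-round protocols over private channels and reduce them to direct mechanisms. When the buyer's valuation is linear in his type and the seller's reserve is proportional to her quality, they show that a threshold mechanism is optimal. It follows (Lemma~\ref{lem:monotone} below) that secrecy adds no revenue in their market. The seller can speak in public and the buyer can answer.

In their model, however, information flows in one direction: the seller's type enters the buyer's valuation, but the buyer's type does not enter the reserve. We ask how much survives if it does. One might hope that threshold mechanisms remain approximately optimal. Failing that, one might hope that a long public negotiation, in which each side reveals a little at a time, recovers part of what secrecy provides. We show that neither guarantees any positive fraction of the optimal revenue.

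\subsection{Our Contributions}
We keep the independent types and linear buyer valuations of~\cite{FS}, assume continuous positive densities, and let the reserve be $kq+\beta(t)$ with $k>0$. A \emph{public protocol} is a finite game in which the players speak one at a time and every move is observed. The mediator keeps full commitment, randomization and arbitrary transfers.

Our main tool is the \emph{corner inequality} (Theorem~\ref{thm:corner}). Call high buyer types and low seller types \emph{eager}. A private mediator can arrange trades while never letting two eager players trade with each other. A public mediator cannot. For instance, suppose the slope of the buyer's valuation does not depend on quality, and split both priors at their medians. Then in any public protocol two eager players trade with probability at least $1/e$ times the sum of the trade probabilities of the two median types. The constant $1/e$ is best possible.

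From this we derive a dichotomy for non-decreasing $\beta$ (Theorem~\ref{thm:dichotomy}). If $\beta$ is almost surely constant, two public turns approach the optimal revenue for every linear valuation. For every other such $\beta$, however small, and for all priors as above, there is a linear valuation under which the private optimum is positive and no public protocol has positive revenue. Among these reserves, then, the theorem of Fan and Shen covers exactly the cases in which threshold mechanisms have any multiplicative guarantee. Example~\ref{ex:uniform} gives an instance with uniform priors and quadratic polynomials.

Finally, no bounded number of turns approximates the best public protocol (Theorem~\ref{thm:turns}). For every $n\ge 1$ there is a market in which $n$ turns earn nothing, while $n+1$ turns earn as large a fraction of the private optimum as we like.

\subsection{Additional Related Works}
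\paragraph{Mechanisms with observable messages.}
The nearest work is that of H\"afner, Pycia and Zeng~\cite{HPZ}, who study mechanisms that must work when moves leak to other players. They show that leakage costs no revenue in single-unit auctions. In multi-unit environments, they show that leakage-proof mechanisms can beat dominant-strategy mechanisms and can fall short of the Bayesian optimum. We show that with interdependent values the loss can be the entire revenue, already for one item, and that a single turn can make the whole difference. Fadel and Segal~\cite{FaS} study the communication cost of incentives in protocols. Mookherjee and Tsumagari~\cite{MT} characterize Bayesian implementation in dynamic protocols with private values by monotonicity after every history. Lemma~\ref{lem:implement} adapts their sufficiency result, and Lemma~\ref{lem:flow} is a form of the necessity. Our contribution is a bound on the final allocation that follows from these local conditions and does not depend on the length of the protocol.

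\paragraph{Bilateral trade.}
The profit-maximizing broker goes back to Myerson and Satterthwaite~\cite{MS}. Fan, Shen, Tang and Wang~\cite{FSTW} study mediation with and without veto power, again with a cost that depends only on quality. Two-sided interdependence has been studied with a focus on efficiency~\cite{Gresik,FKM,DEGST}. Gershkov et al.~\cite{GGKMS} prove an equivalence of Bayesian and dominant-strategy implementation for linear, independent private values, and show that it can fail with interdependent values. A gap between Bayesian and ex post mechanisms does not imply our results, because public protocols can earn more than ex post mechanisms (Lemma~\ref{lem:monotone} and Theorem~\ref{thm:turns}).

\paragraph{Long conversations.}
Additional rounds are known to matter in cheap talk~\cite{Forges,AH} and in bilateral trade with committed signaling~\cite{MPW}. Paes Leme, Schneider, Shang and Zheng~\cite{PSSZ} separate mediators from conversations in terms of welfare under ex post individual rationality. In our setting, by contrast, a designer with transfers must make every message incentive compatible. We borrow the idea of bounding all protocols by a function that is convex in each speaker's variables from Aumann and Hart~\cite{AH} and from work on interactive information~\cite{MI,BGPW}.

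\section{Preliminaries}
The buyer's type $t\in T=[t_1,t_2]$ and the quality $q\in Q=[q_1,q_2]$ are independent. Their distributions $F$ and $G$ have continuous positive densities $f$ and $g$. The buyer's valuation and the seller's reserve are
\[
v(t,q)=\alpha_1(q)t+\alpha_2(q),\qquad r(t,q)=kq+\beta(t),
\]
where $k>0$, the functions $\alpha_1,\alpha_2,\beta$ are bounded and measurable, and $\alpha_1>0$. We call such a $v$ a \emph{linear valuation}. The market of~\cite{FS} has $\beta\equiv0$.

Utilities are quasi-linear. A trade gives the buyer $v(t,q)$ and costs the seller $r(t,q)$, and it can take place only through the mediator. The mediator's revenue is the expected payment from the buyer minus the expected payment to the seller. We write $U_b(t)$ and $SU(q)$ for the interim gains of the buyer and the seller over staying out. The virtual value and virtual cost are
\[
\phi_b^-(t)=t-\frac{1-F(t)}{f(t)},\qquad \phi_s^+(q)=q+\frac{G(q)}{g(q)}.
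\]

\section{Mechanism Space}
\subsection{Public Protocols and Solution Concept}
\begin{definition}[Public protocol]
A public protocol is a finite rooted tree. Each internal node is a \textbf{buyer node} or a \textbf{seller node}, where that player chooses a child, or a \textbf{chance node}, where the mediator draws a child with fixed positive probabilities. Both players observe every move. Each leaf $z$ specifies a trade probability $x_z\in[0,1]$, a payment $p_b(z)\in\mathbb R$ from the buyer and a payment $p_s(z)\in\mathbb R$ to the seller. The protocol has \emph{$n$ turns} if every path from the root has at most $n$ player nodes.
\end{definition}

The mediator has no information of its own, so its announcements are chance moves. Payments made along the way are added up at the leaves.

An \emph{equilibrium} is a pair of measurable behavioral strategies under which every type of each player best responds and has a non-negative interim gain. Let $\Pub_n$ be the supremum of the revenue over all equilibria of all $n$-turn protocols, and let $\Pub=\sup_n\Pub_n$. These are non-negative, since the mediator can forbid trade. Our impossibility results hold for all such equilibria. The equilibria that we construct are also perfect Bayesian.

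\begin{remark}
In~\cite{FS} the players may reject a recommended trade. Such a decision is a player node, so it is covered by our bounds on $\Pub$. Conversely, the right to reject can be added to any of our protocols by collecting a large deposit that is forfeited on rejection, which the protocols of~\cite{FS} permit. Approvals that are always given need not be counted as turns: a node at which all types make the same move can be deleted without disturbing the equilibrium. A rejection that is used in equilibrium is a message, and its node counts as a turn.
\end{remark}

\subsection{Direct Mechanisms}
Our benchmark is the mediator with private channels. In a \emph{direct mechanism}~\cite{FS}, the players report privately and the mediator recommends trade with probability $\pi(t,q)$. If both then accept, the buyer pays $P_b(t)$ and the seller receives $P_s(q)$. Otherwise no money moves. Let $\OPT$ be the supremum of the revenue over direct mechanisms in which reporting truthfully and accepting is an equilibrium. A \emph{threshold mechanism} has $\pi=\one[\lambda(t)\ge\eta(q)]$ for non-decreasing $\lambda$ and $\eta$.

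\section{Problem Analysis}\label{sec:analysis}
An equilibrium induces an \emph{allocation} $\pi(t,q)$, the probability of trade at the profile $(t,q)$. Define
\begin{gather*}
R_b^\pi(t)=\int_Q\alpha_1(q)\pi(t,q)\dd G(q),\qquad R_s^\pi(q)=\int_T\pi(t,q)\dd F(t),\\
W(t,q)=\alpha_1(q)\phi_b^-(t)+\alpha_2(q)-k\phi_s^+(q)-\beta(t),\qquad \Rev(\pi)=\E[\pi W].
\end{gather*}
Call $\pi$ \emph{feasible} if $R_b^\pi$ is non-decreasing and $R_s^\pi$ is non-increasing. The first lemma is Myerson's argument~\cite{Myerson}, as used in~\cite{FS}. Omitted proofs are in the appendix.

\begin{lemma}\label{lem:revenue}
The allocation $\pi$ of any equilibrium of a public protocol or a direct mechanism is feasible, $R_b^\pi(t)$ is a subgradient of $U_b$ at $t$, $-kR_s^\pi(q)$ is a subgradient of $SU$ at $q$, and the revenue is $\Rev(\pi)-U_b(t_1)-SU(q_2)\le\Rev(\pi)$. Every feasible $\pi$ is implemented by a direct mechanism with revenue $\Rev(\pi)$.
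\end{lemma}

So $\OPT$ is the supremum of $\Rev(\pi)$ over feasible $\pi$. To implement an allocation in public, it suffices to have the same monotonicity after every history. A \emph{partition tree} is a finite tree of player nodes in which each node $h$ carries a set $T_h\times Q_h$ of positive probability, and the root carries $T\times Q$. The children of a buyer node partition $T_h$ and keep $Q_h$. The children of a seller node partition $Q_h$ and keep $T_h$.

\begin{lemma}\label{lem:implement}
Let $\pi$ be constant on each leaf of a partition tree. Suppose that at every node $h$, the function $\int_{Q_h}\alpha_1\pi\dd G$ is non-decreasing on $T_h$ and the function $\int_{T_h}\pi\dd F$ is non-increasing on $Q_h$. Then there are payments under which following the partition is a perfect Bayesian equilibrium with allocation $\pi$ and revenue $\Rev(\pi)$.
\end{lemma}

\begin{lemma}\label{lem:monotone}
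If $\pi$ is non-decreasing in $t$ and non-increasing in $q$, then $\Pub_2\ge\Rev(\pi)$.
\end{lemma}

Lemma~\ref{lem:monotone} applies to all threshold mechanisms, and more generally to all ex post incentive compatible ones. An upper bound on $\Pub_2$ therefore bounds their revenue too.

\section{The Corner Inequality}\label{sec:corner}
Fix cutoffs $t^*\in(t_1,t_2)$ and $q^*\in(q_1,q_2)$. Buyers with $t>t^*$ and sellers with $q<q^*$ are \emph{eager}, and all other types are \emph{reluctant}. The \emph{corner} is the set of profiles at which both players are eager. The \emph{mass} of a set of buyer types is its $F$-measure, and the mass of a set of seller types is its measure under $\alpha_1\dd G$. Let $A$ and $A'$ be the masses of the eager and reluctant buyers, and $B$ and $B'$ those of the eager and reluctant sellers. Put
\[
a=\frac{A'}{A},\qquad b=\frac{B'}{B},\qquad M=\int_{t>t^*}\int_{q<q^*}\alpha_1(q)\pi(t,q)\dd G\dd F .
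\]

\begin{theorem}[Corner inequality]\label{thm:corner}
In every equilibrium of every public protocol,
\begin{equation}\label{eq:corner}
M\ \ge\ e^{-(a+b)/2}\cdot\frac{A\,R_b^\pi(t^*)+B\,R_s^\pi(q^*)}{2}.
\end{equation}
Whenever $a=b$, the factor $e^{-(a+b)/2}$ cannot be replaced by a larger number.
\end{theorem}

Direct mechanisms obey no such bound. With $\alpha_1\equiv1$ and median cutoffs, let trade occur if and only if exactly one player is eager. Then $R_b^\pi\equiv R_s^\pi\equiv1/2$, so $\pi$ is feasible, and $M=0$.

To apply the theorem, let $Z=\E[\pi]$ be the probability of trade and let $C=\E[\pi\one_{\rm corner}]$. Every trade outside the corner involves a reluctant player. So if $\pi$ is feasible and $\alpha_1\ge\underline\alpha>0$, then
\begin{equation}\label{eq:total}
Z\le C+F(t^*)\,R_b^\pi(t^*)/\underline\alpha+(1-G(q^*))\,R_s^\pi(q^*).
\end{equation}

\begin{example}\label{ex:uniform}
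As in Example~1 of~\cite{FS}, let $t$ and $q$ be uniform on $[1,2]$ and let $\alpha_1(q)=q$. Set
\[
v(t,q)=qt+4q-q^2-1+\tfrac1{600},\qquad r(t,q)=q+t^2 .
\]
Both functions are positive and increasing in both types. Since $\phi_b^-(t)=2t-2$ and $\phi_s^+(q)=2q-1$, we get $W=\frac1{600}-(t-q)^2$.
\begin{itemize}
\item With private channels, cut $[1,2]$ into $20$ equal intervals and trade when $t$ and $q$ lie in the same one. Then $R_s^\pi$ is constant and $R_b^\pi$ is non-decreasing. The revenue is $\frac1{20}\left(\frac1{600}-\frac1{2400}\right)>0$.
\item In public, take $t^*=5/3$ and $q^*=4/3$. Then $A=1/3$, $B=7/18>1/3$, $a=2$, $b=20/7$, $e^{(a+b)/2}<12$ and $M\le\frac43C$. By~\eqref{eq:corner}, $R_b^\pi(t^*)+R_s^\pi(q^*)\le96C$, so $Z\le65C$ by~\eqref{eq:total}. On the corner, $(t-q)^2\ge1/9$. Hence $\Rev(\pi)\le Z/600-C/9\le(\frac1{600}-\frac1{585})Z$.
\end{itemize}
Thus $\OPT>0$, while every public protocol that trades with positive probability loses money.
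\end{example}

We now prove Theorem~\ref{thm:corner}. Fix a public protocol with root $o$ and an equilibrium. Let $\rho_b(h|t)$ be the product of the probabilities with which type $t$ takes the buyer's edges on the path to $h$, and define $\rho_s(h|q)$ likewise. The masses that reach $h$ are
\[
A_h=\int_{t>t^*}\rho_b(h|t)\dd F,\qquad B_h=\int_{q<q^*}\alpha_1(q)\rho_s(h|q)\dd G,
\]
and $A'_h,B'_h$ are the same integrals over the reluctant types.

We say that a quantity is \emph{copied} at a node if its value at every child equals its value at the node. It is \emph{added} (or \emph{averaged}) if its value at the node is the sum (or the expectation) of its values at the children. At buyer nodes, $A_h,A'_h$ are added and $B_h,B'_h$ are copied. At seller nodes the reverse holds, and at chance nodes all four are copied. Put $M_z=x_zA_zB_z$ at leaves, and let $M_h$ be added at player nodes and averaged at chance nodes. Then $M_o=M$.

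The next lemma contains everything that we use about incentives. It passes the allocations of the two cutoff types down the tree, in such a way that they keep separating the eager types from the reluctant ones.

\begin{lemma}\label{lem:flow}
There are numbers $X_h,Y_h\ge0$ with $X_o=R_b^\pi(t^*)$ and $Y_o=R_s^\pi(q^*)$ such that:
\begin{enumerate}
\item At buyer nodes, $X_h$ is copied and $Y_h$ is added. At seller nodes, $Y_h$ is copied and $X_h$ is added. At chance nodes both are averaged.
\item At a leaf $z$, the number $x_z(B_z+B'_z)$ is at least $X_z$ if $A_z>0$, and at most $X_z$ if $A'_z>0$. The number $x_z(A_z+A'_z)$ is at least $Y_z$ if $B_z>0$, and at most $Y_z$ if $B'_z>0$.
\end{enumerate}
\end{lemma}

Call $h$ \emph{live} if $A_hB_h>0$. If $h$ is not live, then $M_h=0$. At a live node, define
\[
a_h=\frac{A'_h}{A_h},\quad b_h=\frac{B'_h}{B_h},\quad \sigma_h=\frac{X_h}{B_h},\quad \tau_h=\frac{Y_h}{A_h},\quad m_h=\frac{M_h}{A_hB_h}.
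\]
At a live chance node, $a_h,b_h$ are copied and $\sigma_h,\tau_h,m_h$ are averaged.

\begin{lemma}\label{lem:step}
At every live node,
\begin{equation}\label{eq:static}
\tau_h\le m_h+a_h\sigma_h,\qquad \sigma_h\le m_h+b_h\tau_h .
\end{equation}
At a live buyer node $h$, give each live child $c$ the weight $w_c=A_c/A_h$. These weights sum to one, $b_c=b_h$, $\sigma_c=\sigma_h$, and there are $d\ge0$ and $0\le\theta\le d\sigma_h$ with
\begin{equation}\label{eq:step}
m_h=\sum_cw_cm_c,\qquad a_h=\sum_cw_ca_c+d,\qquad \tau_h=\sum_cw_c\tau_c+\theta .
\end{equation}
The same holds at a live seller node, with $w_c=B_c/B_h$ and with $(a,\tau)$ and $(b,\sigma)$ interchanged.
\end{lemma}
\begin{proof}
We claim that $B_hY_h\le M_h+A'_hX_h$ at every node, live or not. At a leaf, Lemma~\ref{lem:flow} gives
\[
B_zY_z\le x_zB_z(A_z+A'_z)=M_z+A'_z\,x_zB_z\le M_z+A'_zX_z .
\]
Each of the three terms $B_hY_h$, $M_h$ and $A'_hX_h$ is added at player nodes and averaged at chance nodes, so the claim follows by induction. Dividing by $A_hB_h$ gives the first inequality in~\eqref{eq:static}. The second is symmetric.

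At a live buyer node, a child $c$ that is not live has $A_c=M_c=0$, so the claim gives $Y_c\le A'_c\sigma_h$. Let $d$ and $\theta$ be the sums of $A'_c/A_h$ and of $Y_c/A_h$ over these children. Then $0\le\theta\le d\sigma_h$, and~\eqref{eq:step} says that $M_h$, $A'_h$ and $Y_h$ are added.
\end{proof}

We need a function of the state that respects these transitions.

\begin{lemma}\label{lem:potential}
There is a function $\Phi(a,b,\sigma,\tau)$ on $[0,\infty)^4$, invariant under interchanging $(a,\tau)$ and $(b,\sigma)$, such that:
\begin{enumerate}
\item[(a)] $\frac{\sigma+\tau}{2}e^{-(a+b)/2}\le\Phi\le\max\{\sigma,\tau\}$;
\item[(b)] $\Phi$ is convex in $(a,\tau)$ for fixed $(b,\sigma)$, and convex in $(\sigma,\tau)$ for fixed $(a,b)$;
\item[(c)] $\Phi(a+d,b,\sigma,\tau+\theta)\le\Phi(a,b,\sigma,\tau)$ whenever $d\ge0$ and $0\le\theta\le d\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
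Let $\ell_1=\sigma-b\tau$ and $\ell_2=\tau-a\sigma$. For $\sigma,\tau>0$, let
\[
\ell_3=\Psi(\sigma,\tau)\,e^{-(a+b)/2},\qquad
\Psi(\sigma,\tau)=\min\{\sigma,\tau\}\exp\!\left(\frac{|\sigma-\tau|}{2\min\{\sigma,\tau\}}\right).
\]

\emph{The three pieces.} The functions $\ell_1$ and $\ell_2$ clearly satisfy (b) and (c). For $\ell_3$, we have
\[
\partial_\tau\ln\Psi=\frac1\tau-\frac{\sigma}{2\tau^2}\quad(\tau\le\sigma),\qquad
\partial_\tau\ln\Psi=\frac1{2\sigma}\quad(\tau\ge\sigma).
\]
This derivative is continuous, non-decreasing in $\tau$ and at most $1/(2\sigma)$. So $\ln\ell_3$, and hence $\ell_3$, is convex in $(a,\tau)$ and satisfies (c). Moreover, $\Psi(\sigma,\tau)=\sigma\Psi(1,\tau/\sigma)$ is the perspective of a convex function, so it is convex in $(\sigma,\tau)$.

\emph{Gluing.} Consider the relatively open sets
\[
O_1=\{\ell_1>\tau\},\qquad O_2=\{\ell_2>\sigma\},\qquad O_3=\{\ell_1<2\tau,\ \ell_2<2\sigma\}.
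\]
We have $\sigma>\tau$ on $O_1$, $\tau>\sigma$ on $O_2$, and $\sigma,\tau>0$ on $O_3$. A point outside $O_1\cup O_2$ has $\sigma\le(1+b)\tau$ and $\tau\le(1+a)\sigma$, so either $\sigma=\tau=0$ or the point lies in $O_3$. Define
\[
\Phi=\ell_1\text{ on }O_1,\qquad \Phi=\ell_2\text{ on }O_2,\qquad \Phi=\max\{\ell_1,\ell_2,\ell_3\}\text{ on }O_3,
\]
and $\Phi=0$ where $\sigma=\tau=0$. To see that this is consistent, note that
\begin{equation}\label{eq:l3}
\ell_3=\tau e^{(u-a)/2}\quad\text{with }u=\ell_1/\tau-1,\qquad\text{whenever }\sigma\ge\tau>0 .
\end{equation}
On $O_1\cap O_3$ we have $0<u<1$, so $\ell_3\le\tau e^{u/2}\le\tau(1+u)=\ell_1$. Also $\ell_2\le\tau<\ell_1$ there. The set $O_2\cap O_3$ is symmetric.

\emph{Property (a).} The upper bound holds for $\ell_1$ and $\ell_2$ everywhere. At a point of $O_3\setminus(O_1\cup O_2)$ with, say, $\sigma\ge\tau$, we have $u\le0$ in~\eqref{eq:l3}, so $\ell_3\le\tau$. The lower bound holds on $O_3$ because $e^y\ge1+y$ gives $\Psi\ge(\sigma+\tau)/2$. On $O_1$ it holds because $\sigma+\tau=\ell_1+(1+b)\tau\le(2+b)\ell_1\le2e^{b/2}\ell_1$. The set $O_2$ is symmetric.

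\emph{Properties (b) and (c).} These assert convexity or monotonicity along line segments. Both are preserved by maxima, so they hold locally on $O_1\cup O_2\cup O_3$, and therefore along every segment in this set. Any other segment either lies in $\{\sigma=\tau=0\}$, where $\Phi=0$, or meets that set only at an endpoint, where $\Phi$ is continuous by (a).
\end{proof}

Tightness is shown by the following protocol, which we use again in Section~\ref{sec:turns}.

\begin{definition}[Ladder protocol]
Let $K_1,\dots,K_n$ be intervals of positive mass that belong alternately to the two players. Each player's reluctant types are partitioned into that player's intervals and a leftover interval, called $J_b$ or $J_s$, which is empty or has positive mass. Intervals with a higher index lie closer to the cutoff, and the leftover lies farthest from it. The \emph{size} $|K|$ of an interval is its mass divided by the eager mass of its owner.

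For $j=n,n-1,\dots,1$, the owner of $K_j$ says whether his or her type lies in $K_j$. At the first ``yes'', the other player says whether he or she is eager. Trade then occurs with probability $x_j$ if so, and with probability $0$ otherwise. If all $n$ answers are ``no'', trade occurs with probability $x_0$. Branches that no type takes are deleted. Writing $J$ for the leftover of the player who does not own $K_j$, we set
\begin{equation}\label{eq:ladder}
x_j=(1+|J|)\,x_0+\sum_{1\le i<j,\ j-i\text{ odd}}|K_i|\,x_i ,
\end{equation}
where $x_0>0$ is small enough that all $x_j\le1$.
\end{definition}

\begin{lemma}\label{lem:ladder}
The ladder protocol has $n+1$ turns and satisfies the hypothesis of Lemma~\ref{lem:implement}.
\end{lemma}
\begin{proof}
Consider the node $h$ at which question $j$ is asked. In increasing order, $T_h$ consists of $J_b$, the buyer's intervals $K_i$ with $i\le j$, and the eager types. On these sets, $B^{-1}\int_{Q_h}\alpha_1\pi\dd G$ equals, respectively,
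\[
(1+|J_s|)x_0,\qquad x_i,\qquad (1+|J_s|)x_0+\sum_{l\le j:\ K_l\text{ is the seller's}}|K_l|x_l .
\]
By~\eqref{eq:ladder}, this is non-decreasing in $t$. The seller's condition is symmetric. After a ``yes'', $\pi$ does not depend on the type of the player who said it, and is larger for the eager types of the other player. At the leaves, $\pi$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Extend each leaf by two moves, in which the buyer and then the seller say whether they are eager, with no effect on the outcome. Answering truthfully preserves the equilibrium and its allocation. We apply Lemmas~\ref{lem:flow} and~\ref{lem:step} to the extended protocol, and show by induction from the leaves that $m_h\ge\Phi(a_h,b_h,\sigma_h,\tau_h)$ at every live node.

A live leaf now has $a_z=b_z=0$, so $m_z\ge\max\{\sigma_z,\tau_z\}$ by~\eqref{eq:static}, and (a) applies. At a chance node, use convexity in $(\sigma,\tau)$. At a buyer node, \eqref{eq:step}, (b) and (c) give
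\[
m_h\ge\sum_cw_c\Phi(a_c,b_h,\sigma_h,\tau_c)\ge\Phi(a_h-d,b_h,\sigma_h,\tau_h-\theta)\ge\Phi(a_h,b_h,\sigma_h,\tau_h).
\]
Seller nodes are symmetric. At the root, the lower bound in (a), multiplied by $AB$, gives~\eqref{eq:corner}.

Now let $a=b$. Take a ladder with $2n$ intervals, each of size $a/n$, and no leftovers. Then $x_1,x_2\ge x_0$ and $x_{j+2}=x_j+(a/n)x_{j+1}$ for $j\ge1$. By induction, $x_{2n-1}$ and $x_{2n}$ are at least $(1+a/n)^{n-1}x_0$. The cutoff types lie in $K_{2n-1}$ and $K_{2n}$, and $M=ABx_0$. Therefore
\[
\frac{A\,R_b^\pi(t^*)+B\,R_s^\pi(q^*)}{2}=AB\,\frac{x_{2n-1}+x_{2n}}2\ge(1+a/n)^{n-1}M>0,
\]
and $(1+a/n)^{n-1}\to e^{a}$.
\end{proof}

\section{The Revenue Gap in General Cases}
Example~\ref{ex:uniform} uses particular priors and a particular reserve. We now show that neither matters.

\begin{theorem}\label{thm:dichotomy}
Fix independent priors $F,G$ with continuous positive densities, a constant $k>0$ and a non-decreasing function $\beta$.
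\begin{enumerate}
\item If $\beta$ is constant on $(t_1,t_2)$, then $\Pub_2=\OPT$ for every linear valuation.
\item Otherwise there is a linear valuation for which $\OPT>0$ and $\Pub=0$. For this valuation, no threshold mechanism has positive revenue.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part we use Theorems~2 and~3 of~\cite{FS}: if $\beta\equiv0$, then the allocation of some threshold mechanism maximizes $\Rev$ among feasible allocations. A constant $\beta$ can be absorbed into $\alpha_2$ without changing $\Rev$ or feasibility. Lemmas~\ref{lem:revenue} and~\ref{lem:monotone} then give $\Pub_2=\OPT$. We turn to the second part.

\emph{The valuation.} By continuity, there is a number $\bar\beta$ such that
\[
\psi(t)=\max\left\{\bar\beta-\beta(t),\ \tfrac12(\bar\beta-\beta(t))\right\}
\]
has mean zero. The function $\psi$ is non-increasing. Since $\beta$ is not almost surely constant, $\psi$ takes both signs with positive probability. So $p=\Pr[\beta(t)\le\bar\beta]$ lies in $(0,1)$, and we can choose $t^*\in(t_1,t_2)$ with $\gamma=\frac12(\beta(t^*)-\bar\beta)>0$. Choose $q^*$ with $G(q^*)=p$. Let $\omega(q)=1$ for $q<q^*$ and $\omega(q)=2$ otherwise. By the definition of $\psi$,
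\begin{equation}\label{eq:pointwise}
\bar\beta-\beta(t)\le\omega(q)\psi(t)-\gamma\one_{\rm corner}(t,q)\qquad\text{for all }(t,q).
\end{equation}

We will take $\alpha_1=\delta\omega$ with $\delta>0$. Then $B=\delta p$ and $M=\delta C$, while $A$, $a$ and $b$ do not depend on $\delta$ or $\alpha_2$. By~\eqref{eq:corner} and~\eqref{eq:total}, every equilibrium of a public protocol satisfies
\[
Z\le\Lambda C,\qquad\text{where }\Lambda=1+\frac{2e^{(a+b)/2}}{\min\{A,p\}} .
\]
Set $\varepsilon=\gamma/(4\Lambda)$, and take $\delta$ so small that $2\delta|\phi_b^-(t)-t_1|\le\varepsilon$ on $T$. Define
\[
v(t,q)=\delta\,\omega(q)(t-t_1)+k\phi_s^+(q)+\bar\beta+2\varepsilon .
\]
Then $\bar\beta-\beta(t)+\varepsilon\le W(t,q)\le\bar\beta-\beta(t)+3\varepsilon$.

\emph{Public protocols earn nothing.} Let $\pi$ be the allocation of an equilibrium of a public protocol. The function $R_b^\pi$ is non-decreasing, and $\psi$ is non-increasing with mean zero. So $\E[\psi R_b^\pi]\le0$ by Chebyshev's integral inequality. With~\eqref{eq:pointwise}, this gives
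\[
\Rev(\pi)\le\delta^{-1}\E[\psi R_b^\pi]-\gamma C+3\varepsilon Z\le-\varepsilon Z\le0 .
\]
Hence $\Pub=0$. The claim about threshold mechanisms follows from Lemma~\ref{lem:monotone}.

\emph{A direct mechanism earns positive revenue.} Let
\[
\pi(t,q)=\begin{cases}1-p&\text{if }\beta(t)\le\bar\beta\text{ and }q<q^*,\\
p/2&\text{if }\beta(t)>\bar\beta\text{ and }q\ge q^*,\\ 0&\text{otherwise.}\end{cases}
\]
Then $R_b^\pi\equiv\delta p(1-p)$, and $R_s^\pi$ drops from $p(1-p)$ to $p(1-p)/2$ at $q^*$. So $\pi$ is feasible. Wherever $\pi>0$, we have $\bar\beta-\beta=\omega\psi$. Therefore $\Rev(\pi)\ge p(1-p)\E[\psi]+\varepsilon\E[\pi]>0$.
\end{proof}

\section{Protocols with a Bounded Number of Turns}\label{sec:turns}
With private channels, one report from each player is enough. In public, no fixed number of turns is enough, even for an approximation.

\begin{theorem}\label{thm:turns}
For every integer $n\ge1$ and every $\xi\in(0,1)$, there is a market with non-decreasing $\phi_b^-$, $\phi_s^+$ and $\beta$ in which
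\[
\Pub_n=0\qquad\text{and}\qquad \Pub_{n+1}\ge(1-\xi)\OPT>0 .
\]
\end{theorem}

We need a version of the corner inequality for short protocols.

\begin{lemma}\label{lem:short}
For $n\ge1$, every equilibrium of an $n$-turn protocol satisfies
\[
\max\{A\,R_b^\pi(t^*),\ B\,R_s^\pi(q^*)\}\le(1+a+b)^nM .
\]
\end{lemma}
\begin{proof}
Replace every maximal subtree without player nodes by a leaf with the averaged outcome. We show by induction on the height of a live node $h$ that, for every $j\ge1$, if the subtree of $h$ has $j$ turns, then $\max\{\sigma_h,\tau_h\}\le(1+a_h+b_h)^jm_h$. At the root this is the lemma.

At a leaf, $m_z=x_z$, and Lemma~\ref{lem:flow} gives $\sigma_z\le(1+b_z)m_z$ and $\tau_z\le(1+a_z)m_z$. At a chance node, the claim is preserved by averaging. By symmetry, it remains to consider a buyer node.

If $j=1$, the children are leaves. Let $\bar x=X_h/(B_h+B'_h)=\sigma_h/(1+b_h)$. By Lemma~\ref{lem:flow}, $x_c\ge\bar x$ if $A_c>0$, and $x_c\le\bar x$ if $A'_c>0$. Hence $m_h\ge\bar x$, which bounds $\sigma_h$. Also
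\[
Y_h\le\sum_cx_c(A_c+A'_c)\le A_hm_h+A'_h\bar x\le(A_h+A'_h)m_h,
\]
which bounds $\tau_h$.

If $j\ge2$, each live child has $m_c\ge\sigma_h(1+a_c+b_h)^{-(j-1)}$. The right-hand side is convex and non-increasing in $a_c$, so~\eqref{eq:step} gives $\sigma_h\le(1+a_h+b_h)^{j-1}m_h$. Then $\tau_h\le m_h+a_h\sigma_h\le(1+a_h+b_h)^jm_h$ by~\eqref{eq:static}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turns}]
Let $\delta=\xi/(3n)$, let $N\ge3/\delta$ be large, and let $\varepsilon=N(4N)^{-n}$. Take $T=[1,2N]$ and $f(t)=\max\{t^{-2},N^{-2}\}$, so that $\phi_b^-(t)=2(t-N)^+$. Let $q$ be uniform on $[0,1]$, so that $\phi_s^+(q)=2q$. With $I=[1/N,2/N)$, set
\[
k=1,\quad \beta(t)=4(t-N)^+,\quad \alpha_1(q)=1+\one[q\ge1/N],\quad \alpha_2(q)=2q+\varepsilon\one[q\in I].
\]
Then
\[
W(t,q)=\varepsilon\one[q\in I]-2(t-N)^+\one[q<1/N],
\]
and in particular $\OPT\le\varepsilon/N$.

\emph{$n$ turns.} Use the cutoffs $t^*=3N/2$ and $q^*=1/N$. Then $B=1/N$, $a=2N-1$ and $b=2N-2$. On the corner, $\alpha_1=1$ and $W\le-N$. On $I$ we have $R_s^\pi\le R_s^\pi(q^*)$. By Lemma~\ref{lem:short},
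\[
\Rev(\pi)\le\varepsilon B\,R_s^\pi(q^*)-NM\le\big(\varepsilon(4N)^n-N\big)M=0 .
\]

\emph{$n+1$ turns.} Now use the cutoffs $t^*=N$ and $q^*=2/N$, so that $A=1/N$ and $B=3/N$. Take a ladder in which the buyer owns $K_n$, and in which $K_1,\dots,K_{n-1}$ and $J_b$ each have mass $\delta$. Then $K_n$ has mass at least $1-1/N-n\delta$, and $J_s$ has mass at least $2-4/N-n\delta\ge\delta$. So $K_1,\dots,K_{n-1},J_b,J_s$ all have size at least $\delta N/3\ge1$, and~\eqref{eq:ladder} gives $x_j\ge(\delta N/3)x_{j-1}$ for $1\le j\le n$. We may therefore scale so that $x_n=1$, and then $x_0\le(3/(\delta N))^n$.

Sellers in $I$ are eager, so they trade with certainty with buyers in $K_n$. Where $W<0$, both players are eager and $\pi=x_0$. Since $\E[2(t-N)^+]=1$, Lemmas~\ref{lem:implement} and~\ref{lem:ladder} give
\[
\Pub_{n+1}\ge\frac\varepsilon N\Big(1-\frac1N-n\delta\Big)-\frac{x_0}N
\ge\frac\varepsilon N\Big(1-\frac\xi3-\frac{1+(12/\delta)^n}{N}\Big).
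\]
For large $N$, this is at least $(1-\xi)\varepsilon/N\ge(1-\xi)\OPT$. Finally, $\OPT\ge\Pub_{n+1}>0$ by Lemma~\ref{lem:revenue}.
\end{proof}

\section{Discussion}
In each of our examples, a higher buyer type makes the sale of a low-quality item less profitable. Some reversal of this kind is necessary.

\begin{fact}
If $W$ is non-decreasing in $t$ for every $q$, then $\Pub_2=\OPT$. This holds, for instance, if $\phi_b^-$ is non-decreasing and $\beta$ is non-increasing.
\end{fact}
Indeed, replace a feasible $\pi$ by the threshold allocation $\one[F(t)\ge1-R_s^\pi(q)]$. Each seller type then trades with the same probability as before, but with the highest buyers, so $\Rev$ does not decrease. Lemma~\ref{lem:monotone} completes the argument.

Our separations are multiplicative. They occur in markets with thin margins, and we do not claim that the additive loss is large. They also depend on the players moving one at a time. Sealed envelopes would let the mediator collect both reports before either is seen, and so would act as a private channel. One consequence of the corner inequality does not involve margins at all.

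\begin{fact}
For any interior cutoffs, an equilibrium of a public protocol that trades with positive probability also trades with positive probability in the corner.
\end{fact}
If $M=0$, then~\eqref{eq:corner} forces $R_b^\pi(t^*)=R_s^\pi(q^*)=0$. By feasibility, reluctant types then trade with probability zero. So a public mediator who trades at all must sometimes sell the worst items to the highest buyers.

\section{Conclusion}
We determined how far the threshold theorem of Fan and Shen extends to reserves $kq+\beta(t)$ with non-decreasing $\beta$. Unless $\beta$ is almost surely constant, neither threshold mechanisms nor finite public protocols guarantee a positive fraction of the optimal revenue over linear valuations. We also showed that, for every $n\ge1$, turn $n+1$ can be worth almost all of the revenue. We leave open whether secrecy is worth more than a constant factor when the reserve is $kq$ and the buyer's valuation is monotone but not linear in his type.

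\appendix
\section*{Appendix}
\section{Omitted Proofs in Section~\ref{sec:analysis}}
\subsection{Proof of Lemma~\ref{lem:revenue}}
\begin{proof}
Any type can imitate any other, and the types are independent. Hence
\[
U_b(t)\ge U_b(t')+(t-t')R_b^\pi(t'),\qquad SU(q)\ge SU(q')-k(q-q')R_s^\pi(q').
\]
The term $\beta(t)$ does not appear, because it is the same for a seller and her imitator. These are the subgradient claims. They imply feasibility and the formulas
\[
U_b(t)=U_b(t_1)+\int_{t_1}^tR_b^\pi(y)\dd y,\qquad SU(q)=SU(q_2)+k\int_q^{q_2}R_s^\pi(y)\dd y .
\]
By Fubini's theorem, $\E[U_b]=U_b(t_1)+\E[R_b^\pi(1-F)/f]$ and $\E[SU]=SU(q_2)+k\E[R_s^\pi G/g]$. The revenue is $\E[\pi(v-r)]-\E[U_b]-\E[SU]$, which gives the stated expression.

Conversely, for a feasible $\pi$, set
\[
P_b(t)=\frac{\int_Q\pi v\dd G-\int_{t_1}^tR_b^\pi(y)\dd y}{\int_Q\pi\dd G},\qquad
P_s(q)=\frac{\int_T\pi r\dd F+k\int_q^{q_2}R_s^\pi(y)\dd y}{R_s^\pi(q)} .
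\]
If a denominator vanishes, then by feasibility so does the numerator, and we set the price to zero. The integral formulas now hold with $U_b(t_1)=SU(q_2)=0$. By monotonicity, misreporting and accepting is not profitable. Rejecting after any report yields zero, which is not profitable either.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:implement}}
\begin{proof}
Write $R_h(t)=\int_{Q_h}\alpha_1\pi\dd G$ for $t\in T_h$. This function takes finitely many values. Working down from the root, we extend each $R_h$ to a non-decreasing function $\tilde R_h$ on $T$.

At the root there is nothing to extend. The children of a buyer node inherit $\tilde R_h$. At a seller node, $R_h=\sum_cR_c$ on $T_h$, and every summand is non-decreasing. So $R_c=\chi_c\circ R_h$, where the $\chi_c$ are non-decreasing functions on the range of $R_h$ that sum to the identity. Extend them to $\mathbb R$ by linear interpolation, with slope $1/(\text{number of children})$ beyond the extreme values. Put $\tilde R_c=\chi_c\circ\tilde R_h$, so that $\sum_c\tilde R_c=\tilde R_h$.

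The convex function $\tilde V_h(t)=\int_{t_1}^t\tilde R_h(y)\dd y$ is thus shared by the children of a buyer node, and is the sum over the children of a seller node. At a leaf $z$, the affine function
\[
V_z(t)=\int_{Q_z}\big(x_zv(t,q)-p_b(z)\big)\dd G
\]
has slope equal to the constant value of $\tilde R_z$ on $T_z$. Choose $p_b(z)$ so that $V_z=\tilde V_z$ at one point of $T_z$. Since $\tilde R_z$ is non-decreasing, $V_z\le\tilde V_z$ on $T$, with equality on $T_z$.

Suppose that the seller follows the partition. By induction from the leaves, the continuation payoff of type $t$ at $h$, multiplied by $\Pr[q\in Q_h]$, is at most $\tilde V_h(t)$ under any strategy. It equals $\tilde V_h(t)$ if $t\in T_h$ and he follows the partition. So following it is optimal at every node that he reaches, $U_b\ge0$, and $U_b(t_1)=0$.

The same construction, with type $-q$ and slopes $k\int_{T_h}\pi\dd F$, gives the seller's payments with $SU(q_2)=0$. Every node has positive probability, so beliefs are the priors restricted to $T_h$ and $Q_h$. After a deviation of their own, let players use an optimal continuation. This is a perfect Bayesian equilibrium, and its revenue is $\Rev(\pi)$ by Lemma~\ref{lem:revenue}.
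\end{proof}

\subsection{Proof of Lemma~\ref{lem:monotone}}
\begin{proof}
Cut each of $T$ and $Q$ into $N$ intervals of equal probability. On each of the $N^2$ cells, let $\pi_N$ be the infimum of $\pi$. The seller announces her interval, and then the buyer announces his. Since $\pi_N$ has the same monotonicity as $\pi$, Lemma~\ref{lem:implement} gives $\Pub_2\ge\Rev(\pi_N)$.

The cells form $2N-1$ diagonals along which $t$ rises and $q$ falls. On each diagonal, the oscillations of $\pi$ over the cells sum to at most one. So $\E|\pi-\pi_N|\le2/N$. Since $W$ is bounded, $\Rev(\pi_N)\to\Rev(\pi)$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:corner}}
\subsection{Proof of Lemma~\ref{lem:flow}}
\begin{proof}
We construct $X_h$. At a leaf, let
\[
V_z(t)=\int_Q\rho_s(z|q)\big(x_zv(t,q)-p_b(z)\big)\dd G .
\]
This is affine in $t$ with slope $x_z(B_z+B'_z)$. Let $V_h$ be the maximum of the children's functions at a buyer node, their sum at a seller node, and their expectation at a chance node. Each $V_h$ is convex, non-decreasing and piecewise linear with finitely many pieces. The buyer observes every move, so by backward induction his best payoff is $V_o(t)$. Hence $V_o=U_b$.

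Let $\kappa(h)>0$ be the product of the chance probabilities on the path to $h$. By telescoping, the payoff of the equilibrium strategy of type $t$ is
\[
\sum_z\kappa(z)\rho_b(z|t)V_z(t)=V_o(t)-\sum_{(h,c)}\kappa(h)\rho_b(c|t)\big(V_h(t)-V_c(t)\big),
\]
where $(h,c)$ ranges over buyer nodes and their children. The terms of the last sum are non-negative, so they all vanish. That is, $V_c(t)=V_h(t)$ whenever $\rho_b(c|t)>0$.

Let $D_h$ be the set of $t\in(t_1,t_2)$ with $\rho_b(h|t)>0$, excluding the finitely many types at which the function $V$ of some node is not differentiable. Define
\[
L_h=\sup\{V_h'(t):t\in D_h,\ t<t^*\},\qquad H_h=\inf\{V_h'(t):t\in D_h,\ t>t^*\},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. By convexity, $0\le L_h\le H_h$. Let $I_h$ be the interval of real numbers between $L_h$ and $H_h$, endpoints included. We make three observations.
\begin{itemize}
\item $R_b^\pi(t^*)\in I_o$, since it is a non-negative subgradient of $V_o$ at $t^*$ by Lemma~\ref{lem:revenue}.
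\item Let $c$ be a child of a buyer node $h$. Then $D_c\subseteq D_h$. At each $t\in D_c$, the function $V_c$ touches $V_h$ from below, so $V'_c(t)=V'_h(t)$. Hence $I_h\subseteq I_c$.
\item At a seller node or a chance node $h$, all children have $D_c=D_h$. The derivatives $V'_c$ are all non-decreasing on this set, so the supremum and the infimum commute with the sum or the expectation. Hence $I_h$ is the corresponding Minkowski sum or average of the intervals $I_c$.
\end{itemize}
Starting from $X_o=R_b^\pi(t^*)$, we can therefore choose $X_h\in I_h$ from the top down, so that it is copied at buyer nodes, added at seller nodes and averaged at chance nodes.

If $A_z>0$ at a leaf, then $D_z$ contains a type above $t^*$, so $X_z\le H_z=x_z(B_z+B'_z)$. If $A'_z>0$, then likewise $X_z\ge L_z=x_z(B_z+B'_z)$.

For $Y_h$, apply the same argument to the seller, with type $-q$ and payoffs divided by $k$. Her leaf functions are affine in $-q$ with slope $x_z(A_z+A'_z)$, and $\beta$ affects only their intercepts.
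\end{proof}

\end{document}
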